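# Minimax Rates for Differentially Private Linear Optimization on Every Symmetric Submodular Polyhedron

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk minimization with a submodular sparsity-inducing norm has a dual problem whose domain is a symmetric submodular polyhedron. Sesh Kumar and Deisenroth solve this dual by repeated private linear optimization. Their bound depends on the Gaussian width and the number of vertices of the polyhedron. We determine the minimax error of this linear optimization problem, up to polylogarithmic factors, for every such polyhedron and every sample size. The error is governed by how well linear functions can be maximized by points of small $L_{2/3}$ quasi-norm. Under pure privacy, $L_{1/2}$ takes this role. The lower bound applies to all private algorithms, and a polynomial-time greedy algorithm attains it. For a hierarchical norm, the rate $(n\epsilon)^{-2/3}$ is optimal even for linear objectives. For sorted $L_1$ norms, every exponent in $(0,1)$ occurs, although their Gaussian widths agree up to constants. We also lower the vertex dependence of private Frank-Wolfe from $\log|S|$ to $(\log|S|)^{1/3}$, and this exponent is optimal.

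## 1 Introduction

Differential privacy [6] limits the influence that one record may have on the output of a learning algorithm. In empirical risk minimization (ERM), this protection is paid for with excess risk. The amount depends strongly on the geometry of the feasible set [17].

Submodular functions generate many of the norms used for structured sparsity, including overlapping group norms, hierarchical norms and sorted $L_1$ norms [2]. The unit ball $K$ of the dual norm is a polytope on which linear functions are maximized greedily. Sesh Kumar and Deisenroth [15] therefore apply the private Frank-Wolfe algorithm of [17] to the dual of the ERM. Each iteration selects a noisy maximizer from the set $S$ of vertices of $K$. Their Theorem 4 gives the dual excess risk

$$
O\left(\frac{(\Gamma_K L G_K)^{2/3}\log(n|S|)\sqrt{\log(1/\delta)}}{(n\epsilon)^{2/3}}\right),\tag{1}
$$

where $\Gamma_K$ is the diameter of $K$, $G_K$ is its Gaussian width, and $L$ is the $L_1$-Lipschitz constant of the objective. They ask how the structure of $K$ could be used to obtain better bounds. The question matters because $\log|S|$ can be of order $p\log p$ in dimension $p$.

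*Contribution.* We study the linear optimization step, through which that algorithm accesses the data. (i) We prove a lower bound for every submodular norm and every sample size. (ii) We match it, up to polylogarithmic factors, with a private greedy algorithm that evaluates the submodular function $O(p^2\log p)$ times. (iii) We find the optimal exponent of $\log|S|$ in Eq. (1), and we compute the minimax rates for several standard norms.

## 2 Background

Let $V=\{1,\dots,p\}$. Throughout, $F:2^V\to\mathbb R$ is non-decreasing and submodular, with $F(\varnothing)=0$ and positive values on singletons. The marginal gain $F(a\mid A)=F(A\cup\{a\})-F(A)$ is then non-negative and non-increasing in $A$.

*Symmetric submodular polyhedron.* The dual ball and the norm associated with $F$ are

$$
K=|P|(F)=\Big\{s\in\mathbb R^p:\ \sum_{a\in A}|s_a|\le F(A)\ \text{ for all }A\subseteq V\Big\},\qquad \Omega_\infty(x)=\max_{s\in K}x^\top s .
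$$

We write $K_+=K\cap\mathbb R_+^p$. A *greedy vector* for a list of distinct elements $a_1,\dots,a_k$ has entries $\pm F(a_i\mid\{a_1,\dots,a_{i-1}\})$ at $a_i$ and zeros elsewhere. We use the following classical facts [2, 8].

- All greedy vectors lie in $K$. The non-negative ones are the vertices of $K_+$, and those with $k=p$ are the vertices of $K$.
- Suppose the list sorts $V$ by decreasing $|x_a|$ and the signs follow those of $x$. Then the greedy vector maximizes $x^\top s$ on $K$. Ties, and signs at zero entries, may be resolved arbitrarily.

**Notation.** We write $c$ and $C$ for positive absolute constants, $u_+=\max\{u,0\}$, and $\ell=\lceil\log_2(4p)\rceil$. The symbol $\tilde\Theta$ hides powers of $\ell$ and, when $\delta>0$, of $\log(1/\delta)$. For $q\in\{1/2,2/3\}$, let $\|s\|_q=(\sum_a|s_a|^q)^{1/q}$. This function is concave on $\mathbb R_+^p$. If $s\in K$ has $k$ non-zero entries, then

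$$
\|s\|_1\le\|s\|_q\le k^{1/q-1}F(V)\le pF(V).\tag{2}
$$

**Problem definition.** A dataset $D=(x_1,\dots,x_n)$ has records in $[-1,1]^p$ and mean $\bar x$. The losses $-x_i^\top s$ are exactly the linear losses that are $1$-Lipschitz in the $L_1$ norm. The excess risk of $s\in K$ is $r_{\bar x}(s)$, where

$$
r_x(s)=\Omega_\infty(x)-x^\top s .
$$

We study the minimax excess risk

$$
\mathcal E=\inf_{\mathcal A}\ \sup_D\ \mathbb E\,r_{\bar x}(\mathcal A(D)),
$$

where $\mathcal A$ ranges over all $(\epsilon,\delta)$-differentially private algorithms with values in $K$. We compare it with the following quantities, which make no reference to privacy:

$$
\psi_q(x,\eta)=\min_{s\in K}\big\{r_x(s)+\eta\|s\|_q\big\},\qquad
\Psi_q(\eta)=\max_{x\in[-1,1]^p}\psi_q(x,\eta),\qquad
\Lambda_q=\max_{v\in S}\|v\|_q .
$$

They satisfy

$$
\psi_q(x,\eta)\le\eta\Lambda_q,\qquad \Psi_q(\eta)\ge\eta F(V)\ \ (\eta\le1),\qquad \Psi_q(u\eta)\le u\Psi_q(\eta)\ \ (u\ge1).\tag{3}
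$$

For the middle inequality, take $x=1_V$ and use Eq. (2). A vertex with $k$ non-zero entries produces $2^k$ vertices by sign changes, so

$$
F(V)\le\Lambda_q\le F(V)(\log_2|S|)^{1/q-1}.\tag{4}
$$

*Dual problem.* Absorb the regularization parameter into $F$. The dual of $\min_\theta\hat{\mathcal L}(\theta)+\Omega_\infty(\theta)$ then amounts to minimizing $Q_D(s)=\hat{\mathcal L}^*(-s)$ on $K$ [15]. For the squared loss $\hat{\mathcal L}(\theta)=\frac{\Delta}{2n}\sum_i\|\theta-x_i\|_2^2$, we have

$$
Q_D(s)=\frac{\|s\|_2^2}{2\Delta}-\bar x^\top s+\text{const}.\tag{5}
$$

The dual excess risk differs from $r_{\bar x}(s)$ by at most $\max_{v\in K}\|v\|_2^2/(2\Delta)$. Our problem is therefore both the inner step of the dual algorithm and the weak-regularization limit of the dual itself.

| Domain | Privacy | Excess risk | Reference |
|---|---|---|---|
| Any $K$, selection among vertices | $\epsilon$ | $O(\eta F(V)\log\lvert S\rvert)$ | [15, 17] |
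| Top-$k$ selection | $(\epsilon,\delta)$ | $\tilde\Theta(\min\{k,\eta k^{3/2}\})$ | [16] |
| Every $K$ | $\epsilon$ | $\tilde\Theta(\Psi_{1/2}(\eta))$ | Theorem 1 |
| Every $K$ | $(\epsilon,\delta)$ | $\tilde\Theta(\Psi_{2/3}(\eta))$ | Theorem 1 |

*Table 1: Private linear optimization, with $\eta=1/(n\epsilon)$.*

## 3 Related work

Two datasets are neighbors if they differ in one record.

**Definition 1 (Differential privacy [6]).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\mathbb P[\mathcal A(D)\in E]\le e^\epsilon\,\mathbb P[\mathcal A(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$. The case $\delta=0$ is called pure privacy.

Talwar, Thakurta and Zhang [17] proved the Frank-Wolfe bound behind Eq. (1). They showed that $n^{-2/3}$ is nearly optimal for quadratic losses on the $L_1$ ball. For linear objectives, tight or nearly tight bounds are known for the cube [4, 7], top-$k$ selection [16], and worst-case spanning trees [13]. Hladík and Tětek [10] proved nearly tight bounds for spanning trees of each fixed graph under pure privacy. These are the closest results to ours. They concern matroids, where all marginal gains are $0$ or $1$. For general $F$, the gain of a coordinate ranges over many scales and depends on the private ordering of the other coordinates. For a box, where the scales are fixed, the $L_{2/3}$ quasi-norm is familiar from the optimal allocation of Gaussian noise [1].

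We borrow several techniques. Lemma 3 uses the fingerprinting method of [4, 7, 16]. Penalizing candidates to control noisy selection appears in the generalized exponential mechanism [14]. Charging a privacy cost that depends on the selected output is the idea of ex-post privacy [9, 11]. Lemma 5 is related to greedy analyses of submodular cover [18] and of covering with concave costs [3, 5]. To our knowledge, the characterization by $\Psi_q$ and the construction of hard instances in Lemmas 1 and 2 are new.

## 4 Private linear optimization on the dual ball

We take $q=1/2$ when $\delta=0$ and $q=2/3$ when $\delta>0$. Put $I=\ell+5$. Let $H=I$ when $\delta=0$, and $H=I+\ln(1/\delta)$ otherwise.

**Theorem 1 (Minimax rate).** *Let $0<\epsilon\le1$, $n\epsilon\ge1$ and $0\le\delta\le1/(200n)$. For every $F$,*

$$
\frac{c}{\ell^{4/q}}\,\Psi_q\Big(\frac1{n\epsilon}\Big)\ \le\ \mathcal E\ \le\ C\,\ell H\,\Psi_q\Big(\frac1{n\epsilon}\Big).
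$$

Section 4.1 proves the lower bound and Section 4.2 proves the upper bound. We write $\eta=1/(n\epsilon)$.

### 4.1 Lower bound

A large cube inside $K$ does not make linear optimization hard. For example, the $L_1$ ball contains $[-1/p,1/p]^p$, yet it admits excess risk $O(\eta\ell)$. We instead look for coordinates of the maximizer that can be controlled independently.

**Definition 2 (Switch system).** A switch system consists of a non-empty set $N\subseteq V$, a center $w\in\mathbb R^p$, an amplitude $\sigma>0$, thresholds $h\in\mathbb R^N$ and gaps $g\in(0,\infty)^N$ with the following property. For every $\xi\in[-1,1]^N$, extended by zeros, the point $x=w+\sigma\xi$ lies in $[-1,1]^p$. Moreover, some maximizer $v$ of $x^\top s$ on $K$ satisfies

$$
\operatorname{sign}(\xi_a)(v_a-h_a)\ge g_a\qquad\text{whenever }|\xi_a|\ge1/5 .
$$

The proof needs three lemmas. The first finds many coordinates whose marginal gains remain large when they are moved down the greedy order. The second extracts a switch system from these coordinates. The third shows that a switch system forces large excess risk.

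**Lemma 1.** *Let $\Psi=\Psi_q(\eta)$. There are a set $W$ of size $k\ge1$, numbers $t,b>0$, and $z\in[0,1]^p$ with $\|z\|_\infty\le kb$, such that*

$$
z_a\ge b\quad\text{and}\quad F\big(a\mid\{a'\ne a:z_{a'}>z_a-b\}\big)\ge t\qquad\text{for all }a\in W,\tag{6}
$$

$$
ktb\ge c\,\Psi/\ell^2,\qquad \eta\,t\,k^{1/q}\ge c\,\Psi/\ell^{2/q}.\tag{7}
$$

**Proof.** By symmetry, $\Psi$ is attained at some $x\in[0,1]^p$.

*Choice of a penalty.* Put $R=\Psi/(2\eta)$, so that $F(V)\le2R$ by Eq. (3). Define

$$
\Phi(\mu)=\min_{s\in K_+}\{r_x(s)+\mu\|s\|_q^q\},\qquad\mu_j=2^{-j}\eta R^{1-q}.
$$

Every $s$ has $r_x(s)\ge\eta R$ or $\|s\|_q\ge R$. Hence $\Phi(\mu_0)\ge\eta R$. Taking $s$ to be a maximizer of $x^\top s$ gives $\Phi(\mu_\ell)\le\mu_\ell(2pR)^q\le\eta R/2$.

If $s^j$ attains $\Phi(\mu_j)$, then $\Phi(\mu_{j-1})-\Phi(\mu_j)\le\mu_j\|s^j\|_q^q$. Summing over $1\le j\le\ell$, we find $\mu\le\mu_0$ and a minimizer $v$ for $\Phi(\mu)$ with

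$$
\mu\|v\|_q^q\ge\frac{\eta R}{2\ell},\qquad\text{and therefore}\qquad\|v\|_q^q\ge\frac{R^q}{2\ell}.\tag{8}
$$

*Persistence of the gains.* Let $U$ be the support of $v$. For $a\in U$, set

$$
y_a=x_a-q\mu v_a^{q-1},\qquad b_a=\mu v_a^{q-1}/16,
$$

and set $y_a=0$ outside $U$. The function $\chi(u)=1-u^q+q(u-1)$ is convex and non-negative on $[0,\infty)$, with $\chi(1)=0$. For every $s\in K_+$ supported in $U$, the optimality of $v$ rearranges to

$$
y^\top(v-s)\ge\sum_{a\in U}16\,b_av_a\,\chi(s_a/v_a).\tag{9}
$$

Fix $a\in U$. Applying Eq. (9) to $s=v-v_a1_{\{a\}}$ gives $y_a\ge16(1-q)b_a>b_a$. In particular, $y\in[0,1]^p$ is positive exactly on $U$.

Now list $U$ by decreasing values of $y'=y-b_a1_{\{a\}}$, with $a$ last among ties. Let $s$ be the resulting non-negative greedy vector. It maximizes $y'^\top s$ on $K$, so $y^\top(v-s)\le b_a(v_a-s_a)$. By Eq. (9), the ratio $u=s_a/v_a$ satisfies $16\chi(u)\le1-u$. However, for $u\le1/2$, convexity gives

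$$
\frac{\chi(u)}{1-u}\ge2\chi(1/2)=2-2^{1-q}-q>\frac1{16}
$$

for both values of $q$. Therefore

$$
s_a=F\big(a\mid\{a'\ne a:y_{a'}\ge y_a-b_a\}\big)>v_a/2.\tag{10}
$$

*Reduction to one scale.* Group the coordinates according to which interval $(2^{-i},2^{1-i}]$, $1\le i\le\ell$, contains $v_a^q/\|v\|_q^q$. The ungrouped coordinates carry at most a quarter of $\|v\|_q^q$. Some group $W$ thus carries at least a $1/(2\ell)$ fraction. Put

$$
k=|W|,\qquad \bar v=\max_{a\in W}v_a,\qquad t=\bar v/8,\qquad b=\mu\bar v^{q-1}/16 .
$$

For $a\in W$, we have $v_a\ge\bar v/4=2t$ and $b_a\ge b$. Since $k\bar v^q\ge\|v\|_q^q/(2\ell)$, Eq. (8) implies Eq. (7).

Finally, let $\phi(u)$ be the length of $[0,u]\cap\bigcup_{a\in W}[y_a-b,y_a]$, and set $z_a=\phi(y_a)$ for all $a\in V$. Then $0\le z_a\le\min\{1,kb\}$. For $a\in W$, we have $z_a-b=\phi(y_a-b)\ge0$. Thus $z_{a'}>z_a-b$ implies $y_{a'}>y_a-b$. Eq. (6) now follows from Eq. (10) and submodularity. ∎

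**Lemma 2.** *Given $W,t,b,z$ as in Lemma 1, there is a switch system with $\sigma\ge b/2$, $\|g\|_\infty\le t$ and $\|g\|_1\ge c\,kt/\ell^2$.*

**Proof.** Moving one coordinate down the order decreases its gain, but moving the others down can restore it. We account for both effects in one telescoping sum.

Let $d_j=(6/5)^jb/2$ and $J=\lceil\log_{6/5}(2k)\rceil\le C\ell$, so that $d_J\ge kb$. For $a\in W$ and $B\subseteq W$, define

$$
m_a(d,B)=\begin{cases}\min\big\{t,\ F\big(a\mid\{a'\notin B\cup\{a\}:z_{a'}\ge z_a-d\}\big)\big\}&\text{if }d<z_a,\\ 0&\text{otherwise.}\end{cases}
$$

Eq. (6) gives $m_a(d_0,\varnothing)=t$, and $m_a(d_J,B)=0$ for every $B$.

Give the elements of $W$ independent uniform labels in $\{1,\dots,J\}$. Let $B_j$ be the set of elements with label at most $j$, and put

$$
\gamma_{a,j}=m_a(d_{j-1},B_{j-1})-m_a(d_j,B_j).
$$

Then $\sum_j\gamma_{a,j}=t$, and no $\gamma_{a,j}$ depends on the label of $a$ itself. It follows that

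$$
\mathbb E\sum_{a\in W}\gamma_{a,\operatorname{label}(a)}=kt/J .
$$

We can therefore fix a labelling and an index $j$ such that the set $N=\{a:\operatorname{label}(a)=j,\ \gamma_{a,j}>0\}$ satisfies $\sum_{a\in N}\gamma_{a,j}\ge kt/J^2$.

Set $\sigma=d_{j-1}$, and define $h_a,g_a$ for $a\in N$ by

$$
h_a+g_a=m_a(d_{j-1},B_{j-1}),\qquad h_a-g_a=m_a(d_j,B_j).
$$

These choices satisfy the claimed bounds. Let $w_a=0$ on $B_{j-1}$, $w_a=z_a-\sigma$ on $N$, and $w_a=z_a$ elsewhere.

For $a\in N$, the inequality $\gamma_{a,j}>0$ forces both $z_a>\sigma$ and $m_a(d_j,B_j)<t$. The first fact shows that $x=w+\sigma\xi$ always satisfies $|x_{a'}|\le z_{a'}\le1$ for all $a'\in V$.

Let $v$ be the greedy maximizer for $x$ that places elements of $N$ last among ties and uses the negative sign at zero entries. Consider $a\in N$.

- Suppose $\xi_a\ge1/5$. Then $x_a>z_a-\sigma>0$. Every predecessor $a'$ of $a$ lies outside $B_{j-1}$ and has $z_{a'}\ge z_a-d_{j-1}$. Submodularity gives $v_a\ge h_a+g_a$.
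- Suppose $\xi_a\le-1/5$ and $x_a\le0$. Then $v_a\le0\le h_a-g_a$.
- Suppose $\xi_a\le-1/5$ and $x_a>0$. Then $0<x_a\le z_a-d_j$. Every $a'\notin B_j$ with $z_{a'}\ge z_a-d_j$ precedes $a$. Since the truncation at $t$ is inactive in $m_a(d_j,B_j)$, submodularity gives $v_a\le h_a-g_a$. ∎

**Lemma 3.** *For any switch system, put $G=\|g\|_1$ and $\kappa=G^2/\|g\|_2^2$. Under the assumptions of Theorem 1,*

$$
\mathcal E\ge c\,G\min\{\sigma,\ \eta\,\kappa^{1/q-1}\}.
$$

**Proof.** For $s\in K$ and $a\in N$, let $f_a=1$ if $s_a\ge h_a$, and $f_a=-1$ otherwise. Given $\xi$, form $\xi'$ by replacing each entry with $f_a\xi_a<-1/5$ by $\operatorname{sign}(\xi_a)/5$. Let $v'$ be the maximizer that Definition 2 provides for $\xi'$. Since $(w+\sigma\xi')^\top(v'-s)\ge0$,

$$
r_{w+\sigma\xi}(s)\ge(w+\sigma\xi)^\top(v'-s)\ge\sigma(\xi-\xi')^\top(v'-s)\ge\sigma\sum_{a\in N}g_a\big(-f_a\xi_a-\tfrac15\big)_+ .\tag{11}
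$$

Let $m_*=\kappa^{1/q-1}/(800\epsilon)$, and set

$$
m=\min\{n,\max\{1,\lfloor m_*\rfloor\}\},\qquad\rho=\tfrac12\min\{\sigma,m/n\}.
$$

Since $\sigma\le1$, we have $\rho\ge c\min\{\sigma,\eta\kappa^{1/q-1}\}$. Given $\xi^1,\dots,\xi^m\in\{\pm1\}^N$ with mean $\xi$, define records

$$
x_i=\frac\rho\sigma w+\frac{\rho n}m\xi^i\quad(i\le m),\qquad x_i=\frac\rho\sigma w\quad(i>m).
$$

They lie in $[-1,1]^p$ and have mean $(\rho/\sigma)(w+\sigma\xi)$. Run any private algorithm on them and compute $f$ from its output. Then $f$ is an $(\epsilon,\delta)$-private function of $(\xi^i)$. By Eq. (11) and homogeneity, it suffices to find a distribution of $(\xi^i)$ for which

$$
\mathbb E\sum_ag_a\big(-f_a\xi_a-\tfrac15\big)_+\ge G/40.\tag{12}
$$

If $m_*<1$, take $\xi^1$ uniform. Privacy gives $\mathbb P[f_a\ne\xi_a]\ge(1-\delta)/(1+e^\epsilon)\ge1/4$, and Eq. (12) follows.

Otherwise $m\le m_*$. We have

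$$
\big(-f_a\xi_a-\tfrac15\big)_+\ge\tfrac12(|\xi_a|-f_a\xi_a)-\tfrac15 .
$$

It is thus enough to arrange that $\mathbb E|\xi_a|\ge1/2$ and that $Z=\sum_ag_af_a\xi_a$ has $\mathbb EZ\le G/20$.

*Pure privacy.* Take all $\xi^i$ equal to one uniform sign vector. By group privacy, the law of $f$ given $\xi$ is at most $e^{m\epsilon}$ times a law that does not depend on $\xi$. Hence $\mathbb Ee^{uZ}\le\exp(m\epsilon+u^2\|g\|_2^2/2)$ for all $u>0$. Jensen's inequality gives $\mathbb EZ\le\|g\|_2\sqrt{2m\epsilon}\le G/20$.

*Approximate privacy.* Draw $\pi$ uniformly from $[-1,1]^N$. Given $\pi$, draw the entries $\xi^i_a$ independently with means $\pi_a$. Then $\mathbb E|\xi_a|\ge\mathbb E|\pi_a|=1/2$.

Put $Z_i=\sum_ag_af_a(\xi^i_a-\pi_a)$. Differentiating the likelihood gives

$$
\mathbb E\Big[f_a\sum_i(\xi_a^i-\pi_a)\,\Big|\,\pi_a\Big]=(1-\pi_a^2)\frac{d}{d\pi_a}\mathbb E[f_a\mid\pi_a].
$$

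Integration by parts yields $\sum_i\mathbb EZ_i=2\,\mathbb E\sum_ag_af_a\pi_a$. Since $Z=\frac1m\sum_iZ_i+\sum_ag_af_a\pi_a$, we obtain

$$
\mathbb EZ=\Big(\frac1m+\frac12\Big)\sum_i\mathbb EZ_i .
$$

Define $Z_i'$ like $Z_i$, except that $f$ is computed after replacing $\xi^i$ with a conditionally independent copy. Then $\mathbb EZ_i'=0$ and $\mathbb E(Z_i')^2\le\|g\|_2^2$. The positive and negative parts of $Z_i'$ thus have the same mean, which is at most $\|g\|_2/2$. Both $Z_i$ and $Z_i'$ are bounded by $2G$ in absolute value. Applying privacy separately to the two parts gives

$$
\mathbb EZ_i\le\tfrac12(e^\epsilon-e^{-\epsilon})\|g\|_2+4\delta G\le2\epsilon\|g\|_2+4\delta G .
$$

Consequently,

$$
\mathbb EZ\le3m\epsilon\|g\|_2+6m\delta G\le\Big(\frac3{800}+\frac6{200}\Big)G\le\frac G{20}.\qquad∎
$$

**Proof of the lower bound in Theorem 1.** The switch system of Lemma 2 has $\kappa\ge G/\|g\|_\infty\ge ck/\ell^2$. Lemma 3 and Eq. (7) give

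$$
\mathcal E\ge c\min\Big\{\frac{ktb}{\ell^2},\ \frac{\eta tk^{1/q}}{\ell^{2/q}}\Big\}\ge\frac{c\,\Psi_q(\eta)}{\ell^{4/q}}.\qquad∎
$$

### 4.2 Private greedy algorithm

The algorithm gives more noise to coordinates with small marginal gain, so selecting one of them costs little privacy. It also penalizes these coordinates, which makes it favor solutions of small quasi-norm.

> **Algorithm 1: Private greedy**
>
> **Data:** a vector $x=x(D)\in\mathbb R^p$ with $\|x(D)-x(D')\|_\infty\le2/n$ for all neighbors, and parameters $\epsilon\in(0,1]$, $\delta\in[0,1)$.
>
> Set $\epsilon_0=\epsilon/(8H)$, $\nu=\ln(2Ip^3)$ and $\tau=4\nu/(n\epsilon_0)$.
>
> For each radius $R=2^jF(V)$, $0\le j<I$, let $\beta(t)=\tau(R/t)^{1-q}$ and start a run from $A=\varnothing$, $v=0$. While some $t_a=F(a\mid A)$ is positive:
>
> 1. Among pairs with $t_a>0$ and $\omega\in\{\pm1\}$, select the pair $(a,\omega)$ that maximizes
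> $$\omega x_a-2\beta(t_a)+\beta(t_a)Y_{a,\omega}/\nu,$$
> where the $Y_{a,\omega}$ are fresh independent exponential variables of mean $1$.
> 2. If $\|v\|_q^q+t_a^q>R^q$, end the run. Otherwise set $v_a\leftarrow\omega t_a$ and $A\leftarrow A\cup\{a\}$.
>
> **Result:** one of the $I$ final vectors $v$, chosen with probability proportional to $\exp\big(n\epsilon\,x^\top v/(8F(V))\big)$.

The output $s^{priv}$ is a greedy vector, so it lies in $K$. The algorithm evaluates $F$ a total of $O(p^2\ell)$ times and does not need to know $\Psi_q$.

**Theorem 2 (Privacy guarantee).** *Algorithm 1 is $(\epsilon,\delta)$-differentially private.*

The cost of a selection depends on its outcome. We therefore use the following form of the martingale proof of advanced composition.

**Lemma 4.** *Suppose an algorithm makes a bounded number of successive choices from finite sets. For neighbors $D,D'$, let $\lambda_i$ be the log-ratio of the conditional probabilities of its $i$-th choice under $D$ and $D'$. Suppose that, for all neighbors and all sequences of choices,*

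$$
|\lambda_i|\le\alpha\le1/4\qquad\text{and}\qquad\sum_i\lambda_i^2\le2B\alpha^2 .
$$

*Then the sequence of choices is $\big(4\alpha(B+\ln(1/\delta)),\delta\big)$-differentially private for every $\delta\in(0,1)$.*

**Proof.** Let $\vartheta=1/(4\alpha)\ge1$ and $u=\vartheta\lambda_i$, so that $|u|\le1/4$. We use $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$, and $1-e^{-y}\ge y-y^2$ for $|y|\le1$. These give

$$
e^{u-3u^2}\le1+u-u^2\le1+\vartheta(1-e^{-\lambda_i}).
$$

Under $D$, the right-hand side has conditional mean $1$. Thus $\mathbb E\exp(\vartheta\sum_i\lambda_i-3\vartheta^2\sum_i\lambda_i^2)\le1$, and so $\mathbb E\exp(\vartheta\sum_i\lambda_i)\le e^B$. By Markov's inequality, the total privacy loss exceeds $4\alpha(B+\ln(1/\delta))$ with probability at most $\delta$. ∎

**Proof of Theorem 2.** Fix the earlier selections, a candidate $(a,\omega)$, and the noises of its competitors. The candidate wins when $Y_{a,\omega}$ exceeds a certain threshold. Between neighbors, this threshold moves by at most $4\nu/(n\beta(t_a))$. Selecting the candidate therefore has privacy loss

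$$
|\lambda|\le\epsilon_0(t_a/R)^{1-q}\le\epsilon_0 .
$$

In each run, the selected pairs satisfy $\sum(t_a/R)^q\le2$, including a pair that ends the run.

If $q=1/2$, then $1-q=q$, and the total loss of all runs is at most $2I\epsilon_0\le\epsilon/2$. If $q=2/3$, then $2(1-q)=q$, and $\sum_i\lambda_i^2\le2I\epsilon_0^2$. Lemma 4 then shows that the runs are jointly $(\epsilon/2,\delta)$-private.

The last step is the exponential mechanism [12] for a score of sensitivity $2F(V)/n$. It costs a further $\epsilon/2$. ∎

**Theorem 3 (Utility guarantee).** *For every input $x$, Algorithm 1 satisfies*

$$
\mathbb E\,r_x(s^{priv})\le C\big(\psi_q(x,\tau)+\tau F(V)\big),\qquad\text{where }\tau=\frac{32\nu H}{n\epsilon}.
$$

The proof rests on a deterministic inequality.

**Lemma 5.** *Let $\beta(t)=\mu t^{q-1}$ with $\mu>0$. Let $a_1,a_2,\dots$ be any list of distinct elements that continues until all marginal gains vanish. Put $A_i=\{a_1,\dots,a_i\}$, $t_i=F(a_i\mid A_{i-1})$, and*

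$$
M_i=\max_{a:\,F(a\mid A_{i-1})>0}\big(|x_a|-2\beta(F(a\mid A_{i-1}))\big)_+ .
$$

*Then $M_i$ is non-increasing, and every $s\in K$ satisfies*

$$
\sum_it_iM_i\ge x^\top s-4\mu\|s\|_q^q .
$$

**Proof.** Marginal gains do not increase along the list and $\beta$ is decreasing, so $M_i$ is non-increasing. For $u>0$, the set $A^u=\{a_i:M_i>u\}$ is therefore a prefix, and

$$
\sum_it_iM_i=\int_0^\infty F(A^u)\,du .
$$

For any $B\subseteq V$, we have $\sum_{a\in B}|s_a|\le F(B)\le F(A^u)+\sum_{a\in B}F(a\mid A^u)$. Also, by the definition of $A^u$, the condition $0<t\le F(a\mid A^u)$ implies $|x_a|-2\beta(t)\le u$. Hence

$$
F(A^u)\ge\sum_a\big(|s_a|-F(a\mid A^u)\big)_+\ge\sum_a\int_0^{|s_a|}\mathbf 1\{u<|x_a|-2\beta(t)\}\,dt .
$$

Integrating over $u>0$ gives

$$
\sum_it_iM_i\ge\sum_a\int_0^{|s_a|}\big(|x_a|-2\beta(t)\big)\,dt\ge x^\top s-\frac{2\mu}q\|s\|_q^q.\qquad∎
$$

**Proof of Theorem 3.** For the analysis, continue each run past its stopping rule until all marginal gains vanish. At most $2Ip^2$ noise variables are needed. Draw them in advance, and let $\zeta$ be their maximum divided by $\nu$. A union bound gives $\mathbb P[\zeta>1+u]\le e^{-u}/p$ for $u\ge0$.

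Consider a run with radius $R$, and put $\mu=\tau R^{1-q}$, so that $\mu R^q=\tau R$. Compare its $i$-th winner $(a_i,\omega_i)$ with the correctly signed pair for $a_i$, and with the pair attaining $M_i$. This gives

$$
\omega_ix_{a_i}\ge-\zeta\beta(t_i),\qquad\text{and}\qquad\omega_ix_{a_i}\ge M_i+(2-\zeta)\beta(t_i)\ \text{ if }M_i>0.\tag{13}
$$

*The case $\zeta\le1$.* Let $s$ attain $\psi=\psi_q(x,\tau)$. We have $\psi\le\tau pF(V)$, and the largest radius is at least $64pF(V)$. There is thus a smallest radius with $\tau R\ge64\psi$. It satisfies $\tau R\le128\psi+\tau F(V)$. Since $\|s\|_q\le R/64$,

$$
r_x(s)+4\mu\|s\|_q^q\le\tau R\big(\tfrac1{64}+4\cdot64^{-q}\big)\le\tau R .
$$

Let $v'$ be the vector built by the initial steps with $M_i>0$. Eq. (13) and Lemma 5 yield

$$
r_x(v')+\mu\|v'\|_q^q\le r_x(s)+4\mu\|s\|_q^q\le\mu R^q .
$$

As $r_x(v')\ge0$, we have $\|v'\|_q\le R$, so the actual run completes all these steps. Each later accepted step loses at most $\mu t_i^q$ by Eq. (13). The stopping rule bounds the sum of these losses by $\tau R$. This run therefore ends with excess risk at most $2\tau R$.

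*The case $\zeta>1$.* Take the largest radius, which is at most $128pF(V)$. By Eq. (2), its stopping rule is never triggered. Eq. (13) gives $\omega_ix_{a_i}\ge M_i-\zeta\beta(t_i)$ for all $i$. Applying Lemma 5 to a maximizer $s$ of $x^\top s$ shows that this run has excess risk at most $(4+\zeta)\tau R$. Since $\mathbb E[(4+\zeta)\mathbf 1\{\zeta>1\}]\le6/p$, this case contributes $O(\tau F(V))$.

Finally, the exponential mechanism loses at most $8F(V)\ln I/(n\epsilon)\le\tau F(V)$ in expectation relative to the best run. ∎

**Proof of the upper bound in Theorem 1.** Apply Theorems 2 and 3 to $x=\bar x$. By Eq. (3), both $\psi_q(\bar x,\tau)$ and $\tau F(V)$ are at most $32\nu H\,\Psi_q(\eta)$, and $\nu\le C\ell$. ∎

### 4.3 Private Frank-Wolfe algorithm

We now return to Eq. (1). Suppose $Q_D$ is convex and $(1/\Delta)$-smooth in a norm for which $K$ has diameter $\Gamma_K$. Suppose also that

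$$
\|\nabla Q_D(s)-\nabla Q_{D'}(s)\|_\infty\le2L/n
$$

for all neighbors $D,D'$ and all $s\in K$. The noise calibration in [15] requires a sensitivity bound of this kind. It holds for Eq. (5) with $L=1$, and for any average of differentiable losses that are $L$-Lipschitz in the $L_1$ norm.

**Theorem 4 (Utility guarantee for the dual).** *Let $\epsilon\in(0,1]$ and $\delta\in(0,1)$. There is an $(\epsilon,\delta)$-differentially private algorithm with*

$$
\mathbb E\,Q_D(s^{priv})-\min_KQ_D\le C\Big(\big(\Gamma_K^2/\Delta\big)^{1/3}X^{2/3}+X\Big),\qquad X=\frac{L\Lambda_{2/3}\,\ell^2\ln(e/\delta)}{n\epsilon}.
$$

**Proof.** Start at $s_0=0$ and take $T$ steps $s_{i+1}=(1-\rho_i)s_i+\rho_iv_i$ with $\rho_i=2/(i+2)$. Obtain $v_i$ from Algorithm 1 with input $-\nabla Q_D(s_i)/L$ and parameters $(\epsilon',1/2)$, where

$$
\epsilon'=\frac{\epsilon}{4\sqrt T\ln(e/\delta)}.
$$

By the proof of Theorem 2, the squared privacy losses in one call, including its last step, sum to at most $\epsilon'^2$. Lemma 4 with $\alpha=\sqrt T\epsilon'$ and $B=1$ proves privacy.

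By Theorem 3 and Eqs. (3) and (4), each linear step has expected error at most $e_*=C\sqrt TX$. Convexity and smoothness show that the expected excess risks $e_i$ satisfy

$$
e_{i+1}\le(1-\rho_i)e_i+\rho_ie_*+\rho_i^2\Gamma_K^2/(2\Delta).
$$

Induction gives $e_T\le e_*+2\Gamma_K^2/(\Delta(T+2))$. Choose $T=\lceil(\Gamma_K^2/(\Delta X))^{2/3}\rceil$. ∎

The polytope $K$ contains all sign changes of any vertex, so $G_K\ge\sqrt{2/\pi}\,F(V)$. Eq. (4) then gives

$$
\Lambda_{2/3}^{2/3}\le C\,G_K^{2/3}(\log|S|)^{1/3}.
$$

When $L$, $\Delta$ and the $L_1$ diameter are of constant order, the additive term $X$ is dominated whenever the bound is non-trivial. Theorem 4 thus replaces $\log|S|$ in Eq. (1) by $(\log|S|)^{1/3}$, at the cost of powers of $\log p$ and $\log(1/\delta)$.

The classical hard instance of [4] shows that no smaller exponent is possible. Take $F(A)=|A|/p$ and the objective in Eq. (5) with $\Delta=1$. Then $|S|=2^p$, while the diameter, width and Lipschitz constant are at most $2$. The choice $N=V$, $w=0$, $\sigma=1$, $h=0$, $g_a=1/p$ is a switch system. For $p=\lceil(n\epsilon)^2\rceil$ and $\delta=1/(200n)$, Lemma 3 bounds the dual excess risk from below by $c-1/(2p)$. Any bound of the form $(\log|S|)^\gamma(n\epsilon)^{-2/3}\operatorname{polylog}(p,n,1/\delta)$ must therefore have $\gamma\ge1/3$.

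### 4.4 Examples

For $x\ge0$, concavity shows that $\psi_q(x,\eta)$ is attained at a vertex of $K_+$. This makes Theorem 1 easy to evaluate.

*Large samples.* Choose $x\in(0,1]^p$ with distinct entries whose greedy maximizer attains $\Lambda_q$. All other vertices of $K_+$ have $r_x>0$. Hence $\Psi_q(\eta)=\eta\Lambda_q$ for all sufficiently small $\eta$, and

$$
\mathcal E=\tilde\Theta\Big(\frac{\max_{v\in S}\|v\|_q}{n\epsilon}\Big).
$$

*Sorted $L_1$ norms.* Let $F(A)=w_1+\dots+w_{|A|}$ with $w_1\ge\dots\ge w_p\ge0$ and $w_1>0$. Then

$$
\Psi_q(\eta)=\min_{0\le k\le p}\Big\{\sum_{j>k}w_j+\eta\Big(\sum_{j\le k}w_j^q\Big)^{1/q}\Big\}.
$$

Truncating the greedy maximizer after $k$ steps proves the upper bound, and $x=1_V$ gives equality.

Now fix $\gamma\in(0,1)$, let $w_j=j^{-1-\gamma/2}$, and suppose $p\ge(n\epsilon)^2$. For $1\le k\le p/2$, the two terms have orders $k^{-\gamma/2}$ and $\eta k^{1/q-1-\gamma/2}$. The second term increases with $k$. Balancing them gives

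$$
\mathcal E=\tilde\Theta\big((n\epsilon)^{-\gamma}\big)\quad(\delta>0),\qquad\mathcal E=\tilde\Theta\big((n\epsilon)^{-\gamma/2}\big)\quad(\delta=0),
$$

with constants depending on $\gamma$. Each of these polyhedra lies between the $L_1$ ball and a constant multiple of it. So no parameter that is stable under such inclusions determines the rate. This includes the Gaussian width and the diameter.

*A hierarchical norm.* Let $F(A)=(\max A)/p$, which gives $\Omega_\infty(\theta)=\frac1p\sum_j\max_{a\ge j}|\theta_a|$. We claim that $\Psi_q(\eta)=\Theta(\eta^q)$ when $p\ge\eta^{-q}$.

For the upper bound, round $|x|$ down to multiples of $1/k$. List the largest index at each occupied positive level, starting from the highest level. With the signs of $x$, the resulting greedy vector has at most $k$ non-zero entries and $r_x\le1/k$. Take $k=\lceil\eta^{-q}\rceil$ and use Eq. (2).

For the lower bound, take $x_j=(p+1-j)/p$. A vertex $s$ of $K_+$ has entries $(j_i-j_{i-1})/p$ at indices $j_1<j_2<\cdots$, where $j_0=0$. Summing over these intervals gives

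$$
r_x(s)\ge\tfrac12\big(\|s\|_2^2-1/p\big)_++\tfrac12\big(1-\|s\|_1\big)^2 .
$$

If $\|s\|_1\le1/2$ or $\|s\|_2^2\ge2\eta^q$, then $r_x(s)\ge\eta^q/8$. Otherwise, Hölder's inequality gives

$$
\eta\|s\|_q\ge\eta\|s\|_1\big(\|s\|_1^2/\|s\|_2^2\big)^{1/q-1}\ge\eta^q/16 .
$$

The minimax rate is therefore $\tilde\Theta((n\epsilon)^{-2/3})$ under approximate privacy and $\tilde\Theta((n\epsilon)^{-1/2})$ under pure privacy. On this polyhedron, the exponent $2/3$ of Eq. (1) cannot be improved even when the objective has no curvature.

## 5 Conclusion and future work

We have shown that the cost of private linear optimization on a symmetric submodular polyhedron equals, up to polylogarithmic factors, the cost of sparse approximation in $L_{2/3}$ or $L_{1/2}$. One greedy algorithm attains this cost for every submodular norm. Inside Frank-Wolfe, it gives the optimal exponent of $\log|S|$.

We have not optimized the logarithmic factors in Theorem 1. For smooth objectives, Theorem 4 has the optimal worst-case exponent, but we do not claim that it is optimal for each fixed $F$. A characterization for smooth objectives, and one for base polytopes of general submodular functions, are natural next questions.
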